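\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\1{\mathbf{1}}
\def\EE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\Nb{\mathcal{N}}
\DeclareMathOperator{\esr}{esr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}

\title{\bf The mean-square rate of asynchronous consensus-based estimation
from relative measurements: sharp bounds and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
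\maketitle

\begin{abstract}
We study the asynchronous broadcast algorithm of Carli, Carron, Schenato and
Todescato for least-squares estimation from relative measurements. They proved
that it converges exponentially in mean square, without determining the rate
$R$, and conjectured that $R$ is at most the essential spectral radius
$\esr(\bar Q)$ of the expected update matrix. We first show that on every
connected network $1/(1-R)$ equals $1/(2\gamma)$ up to an additive error
$2/\beta_{\min}$. Here $\gamma$ is the spectral gap of an explicitly rescaled
Laplacian and $\beta_{\min}$ is the smallest transmission probability. For
small $\gamma/\beta_{\min}$ the algorithm is therefore asymptotically twice as
fast as the conjecture would guarantee. We then show that the conjecture is
false. Among the regular networks considered by those authors, it fails exactly
on the complete graphs with at least four nodes. We also prove that it holds on
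every network once one node is used as a reference.
\end{abstract}

\section{Introduction}

Devices in a wireless network can often measure how their position or clock
differs from that of a neighbor, but not the quantity itself. Recovering the
individual values is a least-squares problem \cite{BH}. In a large network it
should be solved by local broadcasts with no common schedule. Since each
broadcast costs time and energy, one would like to know how many are needed,
and how this number depends on the topology, on the measurement weights and on
how often each device transmits.

This paper answers the question for the \emph{asynchronous consensus-based
localization} (a-CL) algorithm of Carli, Carron, Schenato and Todescato
\cite{CCST,CTCS}. Other randomized methods remove the oscillations of the
estimates by averaging over time \cite{RFTI}. In the a-CL algorithm each node
instead stores the last value heard from each neighbor. When the transmitter is
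drawn at random, the estimates converge almost surely, and exponentially in
mean square at some rate $R<1$ \cite[Proposition IV.3]{CCST}.

Much less is known about the value of $R$. The theory of randomized consensus
\cite{FZ} gives $R\ge\esr(\bar Q)^2$, where $\bar Q$ is the expected update
matrix. It also gives an upper bound, which is reported in \cite{CCST} to
exceed one on the graphs tested there. For this reason \cite{CCST,CTCS} study
$\esr(\bar Q)$ on regular graphs, and \cite[Conjecture IV.4]{CCST} proposes, on
the basis of simulations, that
\begin{equation}\label{conj}
R\le\esr(\bar Q).
\end{equation}
The same simulations place $R$ closer to $\esr(\bar Q)^2$. We know of no
earlier proof or disproof of \eqref{conj}.

Explicit rates are available for related iterations. If the nodes gave no
weight to their own estimates, the a-CL algorithm would be randomized
coordinate descent, analyzed by Leventhal and Lewis \cite{LL} and by Nesterov
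\cite{Nes}. With positive self-weights, a transmitted value depends on
information of unbounded age, and that age is determined by the sequence of
transmitters. The analyses of asynchronous Gauss--Seidel methods in
\cite{ADG,CM} assume bounded delays that are independent of the coordinate
choices, so they do not cover this situation.

Our contribution has three parts.
\begin{enumerate}
\item For all connected graphs, weights and transmission probabilities, we
determine $1/(1-R)$ up to $2/\beta_{\min}$ and give an explicit error bound at
every iteration (Theorem~\ref{thm:main}). In particular,
$1-R\sim1-\esr(\bar Q)^2$ whenever $1-\esr(\bar Q)=o(\beta_{\min})$.
\item With a reference node, \eqref{conj} holds on every network
(Theorem~\ref{thm:anchor}).
\item On the regular networks of \cite{CCST}, we locate $1/(1-R)$ in an
interval of length $N/2$, where $N$ is the number of nodes
(Theorem~\ref{thm:regular}). We deduce that \eqref{conj} fails exactly on the
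complete graphs with $N\ge4$ (Theorem~\ref{thm:class}).
\end{enumerate}
The proofs rest on a change of variables in which the memory of each node is a
single register. Several ingredients come from earlier work. The function $F$
below is an instance of the weighted quadratic comparison function of Touri and
Nedi\'c \cite{TN}. Adding the cost to a weighted distance is the device by
which Nesterov \cite{Nes} obtains the factor $1-2\sigma/(N(1+\sigma))$ for
coordinate descent with convexity parameter $\sigma$, and
Theorem~\ref{thm:regular} is an analogue of that bound for the algorithm with
memory. The lower bound used in the counterexample compares an update with an
exact line search, as in \cite{ADG}.

\section{Problem Formulation}

There are $N\ge2$ nodes with unknown real values
$\mathbf x_1,\dots,\mathbf x_N$. Each edge $(i,j)$ of a weakly connected
directed graph carries a measurement
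$z_{ij}=\mathbf x_i-\mathbf x_j+n_{ij}$. The noises are uncorrelated, with zero
mean and positive variances. Let $A$ be the incidence matrix and $C$ the
diagonal covariance matrix. Two nodes are \emph{neighbors} if an edge joins them
in either direction, and $\Nb_i$ is the set of neighbors of $i$. The words
\emph{regular} and \emph{complete} refer to this undirected graph.

For a step size $\epsilon>0$ put
\[
L=\epsilon A^TC^{-1}A,\qquad b=\epsilon A^TC^{-1}z,\qquad P=[p_{ij}]=I-L.
\]
The least-squares estimates are the solutions of $L\hat x=b$. They form the line
$x^*+\R\1$, where $x^*$ is the solution of minimum norm.

We assume only that $p_{jj}>0$ for all $j$, which holds for every step size
allowed in \cite{CCST}. Then $P$ is symmetric and stochastic. Write
\[
p_j=p_{jj},\qquad d_j=1-p_j=L_{jj},\qquad W=P-\diag(p_j).
\]

The network is \emph{randomly persistent}: the transmitters at different
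iterations are independent, and node $i$ is chosen with probability
$\beta_i>0$. Define
\begin{equation}\label{eq:m}
\tau=\frac1{\beta_{\min}},\qquad c_j=\sum_{i\in\Nb_j}\beta_i,\qquad
m_j=\frac{d_j}{\beta_j}+\frac{p_j}{c_j},\qquad M=\diag(m_j).
\end{equation}
Thus $c_j$ is the probability that $j$ receives a message. All the numbers
$\beta_j$ and $c_j$ lie in $[1/\tau,c_{\max}]$, where $c_{\max}=\max_jc_j$.
Finally, let $\gamma>0$ be the second smallest eigenvalue of
$M^{-1/2}LM^{-1/2}$, so that
\begin{equation}\label{eq:poincare}
\gamma\,\min_{\alpha\in\R}\sum_jm_j(y_j-\alpha)^2\le y^TLy
\qquad\text{for all }y\in\R^N.
\end{equation}

\section{The asynchronous consensus-based algorithm}

The a-CL algorithm of \cite{CCST} works as follows.
\begin{description}
\item[Processor states:] Node $j$ holds an estimate $\hat x_j$. Its neighbors
hold a copy $\hat y_j$ of the last value it transmitted.
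\item[Initialization:] The vectors $\hat x(0)$ and $\hat y(0)$ are arbitrary.
(For copies that initially disagree, see Remark~\ref{rem:copies}.)
\item[Transmission iteration:] The chosen node $i$ broadcasts its estimate, so
that $\hat y_i\leftarrow\hat x_i$.
\item[Update iteration:] Each $j\in\Nb_i$ then sets
$\hat x_j\leftarrow p_j\hat x_j+(W\hat y)_j+b_j$. Nothing else changes.
\end{description}

The errors $x=\hat x-x^*$ and $y=\hat y-x^*$ obey the same rules with $b=0$.
A transmission by $i$ therefore multiplies the state $\xi=(x,y)$ by a
stochastic $2N\times2N$ matrix $Q_i$. Let $\bar Q=\sum_i\beta_iQ_i$, and let
$\esr(\bar Q)$ be the spectral radius of the map induced by $\bar Q$ on
$\R^{2N}/\R\1$. With $\Omega=I-\1\1^T/(2N)$, the mean-square rate defined in
\cite{CCST} is
\[
R=\sup_{\xi(0)}\ \limsup_{k\to\infty}\ \EE\big[\|\Omega\xi(k)\|^2\big]^{1/k}.
\]
We write
\[
T=\frac1{1-R},\qquad \delta=1-\esr(\bar Q).
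\]
The conjecture \eqref{conj} says that $T\le1/\delta$. Jensen's inequality gives
$\esr(\bar Q)^2\le R$, and hence
\begin{equation}\label{eq:jensen}
T\ge\frac1{2\delta}.
\end{equation}

The \emph{drift} of a function $f$ of the state is
$\D f(\xi)=\sum_i\beta_if(Q_i\xi)-f(\xi)$. A positive semidefinite quadratic
form $V$ with kernel $\R\1$ is comparable to $\|\Omega\xi\|^2$. For such a
form, $\D V\le-\rho V$ implies $R\le1-\rho$.

\subsection{A change of variables}

Define $v\in\R^N$ by
\begin{equation}\label{eq:v}
x_j=p_jv_j+(Wy)_j .
\end{equation}
The map $(x,y)\mapsto(v,y)$ is linear and invertible, and it fixes $\1$. Put
\[
u=x-y,\qquad t=x-v,\qquad \zeta=v-y=u-t,
\]
and introduce the quadratic forms
\begin{gather}
H=y^TLy,\qquad
F=\sum_j\Big(\frac{d_j}{\beta_j}y_j^2+\frac{p_j}{c_j}v_j^2\Big),\notag\\
h_j=d_ju_j^2+2p_ju_jt_j=d_ju_j^2+p_j(u_j^2+t_j^2-\zeta_j^2).\label{eq:h}
\end{gather}

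\begin{lemma}\label{lem:drift}
When node $i$ transmits, $y_i$ is replaced by $x_i$, and $v_j$ is replaced by
$x_j$ for each $j\in\Nb_i$, where $x$ is taken before the transmission. The
other entries of $(v,y)$ do not change. Moreover,
\begin{align}
(Ly)_j&=-(d_ju_j+p_jt_j),\label{eq:Ly}\\
\D H&=-\sum_j\beta_jh_j,\label{eq:DH}\\
\D F&=-2H+\sum_j(h_j-p_jt_j^2),\label{eq:DF}\\
\D\zeta_j^2&=\beta_jt_j^2+c_ju_j^2-(\beta_j+c_j)\zeta_j^2.\label{eq:Dz}
\end{align}
\end{lemma}

\begin{proof}
Let primes denote values after the transmission. For $j\in\Nb_i$ we have
$x_j'=p_jx_j+(Wy')_j$, so $v_j'=x_j$. For $j\notin\Nb_i$, including $j=i$,
neither $x_j$ nor $(Wy)_j$ changes, so $v_j'=v_j$.

By \eqref{eq:v}, $(Ly)_j=d_jy_j+p_jv_j-x_j$, which is \eqref{eq:Ly}. A
transmission by $j$ adds $u_j$ to $y_j$. It therefore changes $H$ by
$2u_j(Ly)_j+d_ju_j^2=-h_j$, which gives \eqref{eq:DH}. Next,
\begin{equation}\label{eq:squares}
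\D y_j^2=\beta_j(x_j^2-y_j^2),\qquad \D v_j^2=c_j(x_j^2-v_j^2).
\end{equation}
Substituting $x_j^2-y_j^2=u_j(2y_j+u_j)$ and
$x_j^2-v_j^2=t_j(2y_j+2u_j-t_j)$ gives
\[
\D F=\sum_j\big[2y_j(d_ju_j+p_jt_j)+h_j-p_jt_j^2\big],
\]
and \eqref{eq:DF} follows from \eqref{eq:Ly}. Finally, $\zeta_j$ becomes $-t_j$
if $j$ transmits, becomes $u_j$ if a neighbor transmits, and is otherwise
unchanged. This gives \eqref{eq:Dz}.
\end{proof}

\subsection{Real eigenvalues of the expected matrix}

For $0\le\mu<\min_jc_j$ let $\Phi(\mu)=\diag(\phi_j(\mu))$, where
\begin{equation}\label{eq:phi}
\phi_j(\mu)=\frac{\mu}{\beta_j}
\Big(d_j+p_j\,\frac{\beta_j-\mu}{c_j-\mu}\Big).
\end{equation}

\begin{lemma}\label{lem:eig}
The following statements hold.
\begin{enumerate}
\item If $0<\mu<\min_jc_j$ and $L-\Phi(\mu)$ is singular, then $1-\mu$ is an
eigenvalue of $\bar Q$, and so $\delta\le\mu$.
\item If $0<\mu<\min\{\delta,1/\tau\}$, then the second smallest eigenvalue of
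$L-\Phi(\mu)$ is positive.
\item $1/\gamma\le\max\{1/\delta,\,2\tau\}+2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item (i), let $Ly=\Phi(\mu)y$ with $y\ne0$. Set
$x_j=(1-\mu/\beta_j)y_j$ and $v_j=x_j/(1-\mu/c_j)$. Then
\[
x_j-p_jv_j=\Big(1-\frac\mu{\beta_j}\Big)\Big(d_j-\frac{p_j\mu}{c_j-\mu}\Big)y_j
=\big(d_j-\phi_j(\mu)\big)y_j=(Wy)_j,
\]
so \eqref{eq:v} holds. At this state, $\D y_j=\beta_j(x_j-y_j)=-\mu y_j$ and
$\D v_j=c_j(x_j-v_j)=-\mu v_j$. It is thus an eigenvector of $\bar Q$ with
eigenvalue $1-\mu$.

The eigenvalue in item (ii) is continuous in $\mu$ and positive at $\mu=0$. By
item (i) it does not vanish in the stated range.

For item (iii) we may assume $\delta>0$. In the range of item (ii),
\eqref{eq:phi} gives $\phi_j(\mu)\ge\mu(1-\tau\mu)m_j$. Hence the second
smallest eigenvalue of $L-\mu(1-\tau\mu)M$ is positive. By Sylvester's law of
inertia, $\gamma>\mu(1-\tau\mu)$, that is,
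\[
\frac1\gamma<\frac1\mu+\frac{\tau}{1-\tau\mu}.
\]
Now let $\mu$ increase to $\min\{\delta,1/(2\tau)\}$.
\end{proof}

\section{Mean-square convergence under randomly persistent communications}

\subsection{The rate on an arbitrary network}

Set $r_j=2\tau\beta_j-1\ge1$ and $\theta_j=\min\{r_j/c_j,\,2\tau\}$, and define
\begin{equation}\label{eq:V}
U=2\tau H+\sum_jp_j\theta_j\zeta_j^2,\qquad
F_0(\xi)=\min_{\alpha\in\R}F(\xi-\alpha\1),\qquad V=F_0+U.
\end{equation}
The form $V$ is positive semidefinite with kernel $\R\1$.

\begin{theorem}\label{thm:main}
Run the a-CL algorithm on any randomly persistent network as in Section II, and
let $\rho_0=\big(\frac1{2\gamma}+\frac2{\beta_{\min}}\big)^{-1}$.
\begin{enumerate}
\item There is a bounded random variable $\alpha$ such that
$\hat x(k)\to x^*+\alpha\1$ almost surely and, for every $k\ge0$,
\[
\EE\,\|\hat x(k)-x^*-\alpha\1\|^2\le2c_{\max}\,(1-\rho_0)^k\,V(\xi(0)).
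\]
\item The mean-square rate satisfies
\[
\left|\frac1{1-R}-\frac1{2\gamma}\right|\le\frac2{\beta_{\min}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\D V\le-\rho_0V$. By \eqref{eq:DH}--\eqref{eq:Dz} and the
second expression in \eqref{eq:h},
\begin{multline*}
-\D(F+U)=2H+\sum_jr_jd_ju_j^2\\
+\sum_jp_j\Big[(r_j-\theta_jc_j)u_j^2+\beta_j(2\tau-\theta_j)t_j^2
+(\theta_j\beta_j+\theta_jc_j-r_j)\zeta_j^2\Big].
\end{multline*}
The coefficients of $u_j^2$ and $t_j^2$ are nonnegative by the choice of
$\theta_j$. Inside the bracket, the coefficient of $\zeta_j^2$ equals
$\theta_j\beta_j$ if $\theta_j=r_j/c_j$, and $1+\theta_jc_j$ if
$\theta_j=2\tau$. In both cases it is at least $\theta_j/\tau$. Therefore
\begin{equation}\label{eq:diss}
\D(F+U)\le-U/\tau .
\end{equation}

Let $m=\sum_jm_j$. The minimum defining $F_0$ is attained at
\[
a(\xi)=\frac1m\sum_j\Big(\frac{d_j}{\beta_j}y_j+\frac{p_j}{c_j}v_j\Big),
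\]
and $F=F_0+ma^2$. By \eqref{eq:Ly},
$m\,\D a=\sum_j(d_ju_j+p_jt_j)=-\1^TLy=0$. Hence $\D(a^2)\ge0$, and
\eqref{eq:diss} gives $\D V\le-U/\tau$.

To compare $V$ with $U$, let $\alpha_0$ attain the minimum in
\eqref{eq:poincare}. In the coordinates $(v,y)$,
\[
\xi-\alpha_0\1=(y-\alpha_0\1,\,y-\alpha_0\1)+(\zeta,0).
\]
Note that $\theta_jc_j=\min\{r_j,2\tau c_j\}\ge1$. The triangle inequality for
the norm $\sqrt F$, followed by the Cauchy--Schwarz inequality, yields
\[
\sqrt{F_0}\le\sqrt{H/\gamma}+\Big(\sum_jp_j\theta_j\zeta_j^2\Big)^{1/2}
\le\Big(\frac1{2\tau\gamma}+1\Big)^{1/2}\sqrt U .
\]
Thus $V\le\big(\frac1{2\tau\gamma}+2\big)U=U/(\tau\rho_0)$. It follows that
$\D V\le-\rho_0V$, and so
\begin{equation}\label{eq:decay}
\EE V(\xi(k))\le(1-\rho_0)^kV(\xi(0)).
\end{equation}

We now prove item (i). By \eqref{eq:decay}, $\sum_kV(\xi(k))$ is finite almost
surely, so $\Omega\xi(k)\to0$. As the matrices $Q_i$ are stochastic, the largest
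entry of $\xi(k)$ does not increase and the smallest does not decrease. Hence
$\xi(k)\to\alpha\1$ for a bounded random variable $\alpha$.

The sequence $a_k=a(\xi(k))$ is a bounded martingale with limit $\alpha$. By
\eqref{eq:diss}, $\EE[V(\xi(k))+ma_k^2]$ is nonincreasing in $k$. Consequently,
\[
m\,\EE(\alpha-a_k)^2=m\,(\EE\alpha^2-\EE a_k^2)\le\EE V(\xi(k)).
\]
The right side of \eqref{eq:v} is a convex combination and $W$ is symmetric, so
\[
\|x-a\1\|^2\le\sum_j\big[p_j(v_j-a)^2+d_j(y_j-a)^2\big]\le c_{\max}F_0.
\]
Also $N\le c_{\max}m$. The martingale property now gives
\[
\EE\|x(k)-\alpha\1\|^2=\EE\|x(k)-a_k\1\|^2+N\,\EE(\alpha-a_k)^2
\le2c_{\max}\EE V(\xi(k)),
\]
which proves item (i).

For item (ii), \eqref{eq:decay} gives $T\le1/\rho_0=1/(2\gamma)+2\tau$. If
$1/\delta\ge2\tau$, then \eqref{eq:jensen} and Lemma~\ref{lem:eig}(iii) give
$T\ge1/(2\gamma)-\tau$. Otherwise the same lemma gives
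$1/(2\gamma)-2\tau\le0<T$.
\end{proof}

\begin{remark}
For the initialization $\hat y(0)=0$, $\hat x(0)=b$ we have $v=y=-x^*$. Since
$M\preceq\tau I$ and $L\preceq2I$, it follows that
$V(\xi(0))\le5\tau\|x^*\|^2$. With uniform probabilities, the bound in item (i)
is then at most $10\max_j|\Nb_j|\,(1-\rho_0)^k\|x^*\|^2$.
\end{remark}

\begin{remark}\label{rem:copies}
If different neighbors start with different copies of $\hat x_j$, the copies
agree from the first time $k_0$ by which every node has transmitted. Errors
stay within their initial range. Moreover,
$\mathbb P[k_0>k]\le N(1-\beta_{\min})^k$ and $\rho_0<\beta_{\min}$, so
$\EE(1-\rho_0)^{-k_0}$ is finite. Applying item (i) from time $k_0$ gives the
same factor $(1-\rho_0)^k$ with a different constant.
\end{remark}

The next result compares $R$ with the rate in expectation.

\begin{corollary}\label{cor:esr}
In the setting of Theorem~\ref{thm:main}:
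\begin{enumerate}
\item if $\delta\le\beta_{\min}/2$, then
\[
\frac{2\delta}{1+6\delta/\beta_{\min}}\le1-R\le2\delta-\delta^2;
\]
in particular, \eqref{conj} holds whenever $\delta\le\beta_{\min}/6$;
\item if the probabilities are uniform and the graph is not complete, then
$\delta/4\le1-R\le2\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from $R\ge(1-\delta)^2$. Theorem~\ref{thm:main} and
Lemma~\ref{lem:eig}(iii) give
\[
T\le\max\Big\{\frac1{2\delta},\,\tau\Big\}+3\tau.
\]
This proves item (i), and it proves item (ii) once we know that $\delta\le1/N$.

Suppose instead that $\delta>1/N$. For $\mu<1/N$ we have
$\phi_j(\mu)\ge N\mu d_j$. Letting $\mu$ increase to $1/N$ in
Lemma~\ref{lem:eig}(ii), we see that the second smallest eigenvalue of
$L-\diag(d_j)=-W$ is nonnegative. The form $y^TWy$ vanishes on vectors supported
on two nonadjacent nodes, so this eigenvalue is zero. Choose $y\neq0$ with
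$Wy=0$ and take $v=0$. Then $x=0$, and this state is an eigenvector of $\bar Q$
with eigenvalue $1-1/N$, a contradiction.
\end{proof}

\subsection{The rate with a reference node}

A standard way to remove the additive ambiguity is to choose a reference node
$o$, as in \cite{BH} and \cite[Remark II.1]{CCST}. This node transmits like the
others, but keeps $\hat x_o=\hat y_o=0$. We measure errors from the optimal
estimate that vanishes at $o$. The state $\xi^o=(x_j,y_j)_{j\ne o}$ evolves by
the corresponding principal submatrices $Q_i^o$ of the $Q_i$. Put
\[
\bar Q^o=\sum_i\beta_iQ_i^o,\qquad
R^o=\sup_{\xi^o(0)}\ \limsup_{k\to\infty}\ \EE\big[\|\xi^o(k)\|^2\big]^{1/k},
\]
and let $\sr$ denote the spectral radius.

\begin{theorem}\label{thm:anchor}
For every network as in Section II and every reference node $o$,
\[
\sr(\bar Q^o)^2\le R^o\le\sr(\bar Q^o).
\]
\end{theorem}

\begin{proof}
The first inequality is Jensen's. In the rest of the proof, $j$ ranges over
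the nodes other than $o$, and $L$, $W$ and $\Phi$ are restricted to these nodes.
Then $L$ is positive definite. The computations in Lemma~\ref{lem:drift} and
the eigenvector construction in Lemma~\ref{lem:eig}(i) are unchanged.

We use the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}: if a linear
map on a finite-dimensional space preserves a closed, convex, pointed cone with
nonempty interior, then its spectral radius is an eigenvalue with an eigenvector
in the cone. Apply it to $\Sigma\mapsto\sum_i\beta_iQ_i^o\Sigma(Q_i^o)^T$ and the
cone of positive semidefinite matrices. Call the spectral radius $1-\rho$ and
the eigenvector $\Sigma\ne0$. Then $R^o\le1-\rho$, and $\rho\ge0$ because the
$Q_i^o$ are substochastic. For a quadratic form $f$, let $\langle f\rangle$ be
its mean at a random state with second-moment matrix $\Sigma$. By construction,
\[
\langle\D f\rangle=-\rho\langle f\rangle .
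\]

Suppose that $\rho<\delta^o:=1-\sr(\bar Q^o)$. The matrix $\bar Q^o$ is
nonnegative, with diagonal entries $1-c_jd_j$ and $1-\beta_j$. Hence
$\delta^o\le\min\{\beta_j,c_j\}$ for all $j$. By \eqref{eq:Dz},
\[
\langle\zeta_j^2\rangle
=\frac{\beta_j\langle t_j^2\rangle+c_j\langle u_j^2\rangle}{\beta_j+c_j-\rho}
\le\langle t_j^2\rangle+\langle u_j^2\rangle ,
\]
so $\langle h_j\rangle\ge0$ by \eqref{eq:h}. Then \eqref{eq:DH} gives
$\delta^o\sum_j\langle h_j\rangle\le\rho\langle H\rangle$, and \eqref{eq:DF}
gives
\begin{equation}\label{eq:anch}
\rho\langle F\rangle\ge(2-\rho/\delta^o)\langle H\rangle .
\end{equation}
On the other hand, \eqref{eq:squares} shows that
\[
\langle x_j^2\rangle=(1-\rho/\beta_j)\langle y_j^2\rangle
=(1-\rho/c_j)\langle v_j^2\rangle ,
\]
and therefore $\rho\langle F\rangle=\sum_j\phi_j(\rho)\langle y_j^2\rangle$. The
matrix $L-\Phi(\mu)$ is positive definite at $\mu=0$ and nonsingular for
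$0<\mu<\delta^o$. It is thus positive definite at $\mu=\rho$, which gives
$\rho\langle F\rangle\le\langle H\rangle$.

Since $2-\rho/\delta^o>1$, comparison with \eqref{eq:anch} forces
$\langle H\rangle=0$. Then all $\langle y_j^2\rangle$ and
$\langle x_j^2\rangle$ vanish, contradicting $\Sigma\neq0$. Hence
$\rho\ge\delta^o$.
\end{proof}

\section{Convergence Rate Analysis for Regular Graphs}

We return to the algorithm without a reference node and adopt the setting of
\cite[Section V]{CCST}, leaving aside the graph with only two nodes.

\begin{assumption}\label{ass}
Every node has $\nu\ge2$ neighbors, $p_{ij}=1/(\nu+1)$ for
$j\in\Nb_i\cup\{i\}$, and $\beta_i=1/N$ for all $i$.
\end{assumption}

Let $\lambda$ be the second smallest eigenvalue of $L$, and write
\[
p=\frac1{\nu+1},\qquad d=1-p,\qquad \eta=p+\nu d=\frac{\nu^2+1}{\nu+1}.
\]
The function $\varphi(s)=\phi_j(s/N)$ does not depend on $j$. It satisfies
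\begin{equation}\label{eq:varphi}
\varphi(s)=s\Big(d+p\,\frac{1-s}{\nu-s}\Big)
=d-(1-s)\Big(1-\frac{p\nu}{\nu-s}\Big),
\end{equation}
so it increases strictly from $0$ to $d$ on $[0,1]$.

If the graph is not complete, then $\lambda\le d$, since $d$ is the Rayleigh
quotient of $e_i-e_j$ for nonadjacent $i,j$. In that case there is a unique
$s_*\in(0,1]$ with $\varphi(s_*)=\lambda$, namely
\[
s_*=\tfrac12\Big(\eta+\lambda-\sqrt{(\eta+\lambda)^2-4\nu\lambda}\Big).
\]

\begin{theorem}\label{thm:regular}
Under Assumption~\ref{ass} we have $T\ge\nu$. In addition:
\begin{enumerate}
\item if the graph is not complete, then
\[
\frac N{2s_*}\le\frac1{2\delta}\le T\le\frac N{2s_*}+\frac N2;
\]
\item if the graph is complete, then $N-1\le T\le N$.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. These bounds decide the conjecture for all
regular graphs except the triangle, which needs a separate computation.

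\begin{theorem}\label{thm:class}
Under Assumption~\ref{ass}, the inequality $R\le\esr(\bar Q)$ fails if and only
if the graph is complete and $N\ge4$. In that case
\[
\esr(\bar Q)<1-\frac1{N-1}\le R.
\]
\end{theorem}

This is proved in Appendix B.

\subsection{Asymptotic Behavior}

\paragraph{Graphs with a vanishing gap.}
Under Assumption~\ref{ass}, \eqref{eq:m} gives $m_j=N\eta/\nu$, so
$\gamma=\nu\lambda/(N\eta)$. Along any sequence of regular graphs with
$\lambda\to0$, such as growing cycles or tori of fixed dimension,
Theorem~\ref{thm:main} yields
\[
R=1-\frac{2\nu(\nu+1)}{\nu^2+1}\,\frac\lambda N+O\Big(\frac{\lambda^2}N\Big).
\]
The implied constant is absolute, so the degree may vary with $N$. This is the
mean-square counterpart of the expansion of $\esr(\bar Q)$ for fixed degree in
\cite[Theorem V.5]{CCST}, with twice the leading coefficient.

\paragraph{Dense graphs.}
Remove a perfect matching from the complete graph on an even number $N\ge4$ of
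nodes. Then $\nu=N-2$, $\lambda=d$ and $s_*=1$, so $N-2\le T\le N$. The term
$N/2$ in Theorem~\ref{thm:regular}(i) therefore cannot be replaced by $cN$ for
any constant $c<1/2$. Here $1/(2\gamma)\sim N/2$, so an error of order
$1/\beta_{\min}$ in Theorem~\ref{thm:main}(ii) is also unavoidable.

\section{Numerical Examples}

The following values come from the formulas above, not from simulations.

\begin{example}
On the cycle with $N=100$ under Assumption~\ref{ass}, we have
$\lambda=\frac23(1-\cos\frac{2\pi}{100})$ and $s_*\approx1.578867\cdot10^{-3}$.
Theorem~\ref{thm:regular} gives $31668<T<31719$. The conjectured upper bound
$1/\delta$ exceeds $63336$.
\end{example}

\begin{example}\label{ex:K4}
On the complete graph with $N=4$ under Assumption~\ref{ass}, the distinct
eigenvalues of $\bar Q$ are $1$, $5/8$, $1/2$ and $3/8$, by \eqref{eq:quad}
below. Hence
\[
\esr(\bar Q)=\tfrac58<\tfrac23\le R\le\tfrac34 .
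\]
The proof of \cite[Corollary V.7]{CCST} gives $2(N-1)/N^2=3/8$ for
$\esr(\bar Q)$. This is an eigenvalue, but not the dominant one. The
conjecture fails even with the correct, larger value.
\end{example}

\section{Conclusion}

The mean-square rate of the a-CL algorithm is governed by one eigenvalue of a
symmetric $N\times N$ matrix: $1/(1-R)$ differs from $1/(2\gamma)$ by at most
$2/\beta_{\min}$ on every connected network. This explains why the simulated
rates in \cite{CCST} lie near $\esr(\bar Q)^2$. The conjectured bound
$R\le\esr(\bar Q)$ is false on complete graphs with at least four nodes. It is
true on the other regular networks of Section V, on all networks with
$\delta\le\beta_{\min}/6$, and on all networks with a reference node.

We have not classified the networks with $\delta>\beta_{\min}/6$ that fall
outside Assumption~\ref{ass}. Sharp rates under packet losses are also left
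open.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:regular}}

\emph{Lower bounds.} As in the proof of \eqref{eq:DH},
\begin{equation}\label{eq:NDH}
N\,\D H=2u^TLy+d\|u\|^2\ge-\|Ly\|^2/d .
\end{equation}
The matrix $L/p$ is the Laplacian of a simple graph on $N$ nodes, so
$L\preceq p(NI-\1\1^T)\preceq pNI$. Thus $\|Ly\|^2\le pNH$ and
$\D H\ge-(p/d)H=-H/\nu$. It follows that
$\EE H(\xi(k))\ge(1-1/\nu)^kH(\xi(0))$. Since $H\le pN\|\Omega\xi\|^2$, we
obtain $R\ge1-1/\nu$, that is, $T\ge\nu$.

If the graph is not complete, then $L-\Phi(s_*/N)=L-\lambda I$ is singular and
$s_*/N<c_j=\nu/N$. Lemma~\ref{lem:eig}(i) gives $\delta\le s_*/N$, and
\eqref{eq:jensen} completes the lower bounds.

\medskip\noindent\emph{Upper bounds.} For the complete graph, where $\lambda=1$,
put $s_*=1$. In all cases $\varphi(s_*)\le\lambda$, and we must show that
$T\le N/\rho$, where
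\[
\rho=\frac{2s_*}{1+s_*}\in[s_*,1].
\]
By \eqref{eq:varphi}, $\varphi(s)/s$ is decreasing on $(0,1]$. Since
$\rho/s_*=2-\rho$, this gives
\begin{equation}\label{eq:conc}
\varphi(\rho)\le(2-\rho)\varphi(s_*)\le(2-\rho)\lambda .
\end{equation}
Put $\kappa=1-\rho/\nu\ge1/2$ and $B=1-p/\kappa$. As $p\le1/3$, we have
$1/3\le B<1$. By \eqref{eq:varphi}, $\varphi(\rho)=d-(1-\rho)B\le d$. Define
\[
G=H+B\|y\|^2+\frac p\nu\|v\|^2,\qquad
G_0(\xi)=\min_{\alpha\in\R}G(\xi-\alpha\1).
\]
The form $G_0$ is positive semidefinite with kernel $\R\1$. It suffices to prove
that $N\,\D G_0+\rho G_0\le0$.

Both $G_0$ and $\D G_0$ are unchanged when a multiple of $\1$ is added to $\xi$.
We may therefore assume that the minimum is attained at $\alpha=0$. With bars
denoting averages over the nodes, this means that
\begin{equation}\label{eq:center}
B\bar y+\frac p\nu\bar v=0 .
\end{equation}
At such a state $G_0(\xi)=G(\xi)$ and $G_0(Q_i\xi)\le G(Q_i\xi)$ for all $i$. So
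it is enough to show that $S:=N\,\D G+\rho G\le0$ under \eqref{eq:center}.

Using $L=dI-W$ and $Wy=x-pv$ in the equality in \eqref{eq:NDH}, we find
\begin{align*}
N\,\D H&=d(\|x\|^2-\|y\|^2)-2(x-y)^TWy\\
&=(d-2)\|x\|^2+2p\,x^Tv+d\|y\|^2-2H .
\end{align*}
By \eqref{eq:squares}, $N\,\D\|y\|^2=\|x\|^2-\|y\|^2$ and
$N\,\D\|v\|^2=\nu(\|x\|^2-\|v\|^2)$. Collecting terms and using
$p=\kappa(1-B)$, we get
\begin{align*}
S&=-(1-B)\|x\|^2+2p\,x^Tv-p\kappa\|v\|^2+\varphi(\rho)\|y\|^2-(2-\rho)H\\
&=-(1-B)\|x-\kappa v\|^2+\varphi(\rho)\|y\|^2-(2-\rho)H .
\end{align*}
Now $H\ge\lambda\|y-\bar y\1\|^2$, so \eqref{eq:conc} and $\varphi(\rho)\le d$
give
\[
S/N\le d\,\bar y^2-(1-B)(\bar x-\kappa\bar v)^2 .
\]
From $\bar x=p\bar v+d\bar y$, $\kappa-p=\kappa B$ and \eqref{eq:center},
\[
\bar x-\kappa\bar v=d\bar y-\kappa B\bar v
=\Big(d+\frac{\nu B^2}{1-B}\Big)\bar y .
\]
Finally, $d\ge2/3$, $\nu\ge2$ and $\nu^2/d=\nu(\nu+1)\ge6$ imply
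\begin{align*}
\frac{1-B}{d}\Big(d+\frac{\nu B^2}{1-B}\Big)^2
&=d(1-B)+2\nu B^2+\frac{\nu^2B^4}{d(1-B)}\\
&\ge\frac23(1-B)+4B^2+\frac{6B^4}{1-B}.
\end{align*}
The last expression is increasing on $[1/3,1)$ and equals
$\frac49+\frac49+\frac19=1$ at $B=1/3$. Hence $S\le0$. \qed

\subsection{Proof of Theorem \ref{thm:class}}

If the graph is not complete, then $s_*\le1$ and Theorem~\ref{thm:regular}(i)
give $T\le N/s_*\le1/\delta$, which is \eqref{conj}.

For complete graphs we need the spectrum of $\bar Q$. By Lemma~\ref{lem:drift},
$N\,\D v=\nu(x-v)$ and $N\,\D y=x-y$. Suppose that $v$ and $y$ are multiples of
one eigenvector of $L$, with eigenvalue $\ell$. Then $x=pv+(d-\ell)y$, and
$N(I-\bar Q)$ acts on the pair $(v,y)$ as
\[
\begin{bmatrix}\nu d&-\nu(d-\ell)\\-p&p+\ell\end{bmatrix}.
\]
The eigenvalues of $\bar Q$ are thus the numbers $1-s/N$ with
\begin{equation}\label{eq:quad}
s^2-(\eta+\ell)s+\nu\ell=0 .
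\end{equation}
This is \cite[Lemma V.2]{CCST} in a different variable.

On the complete graph, $\nu=N-1$ and $L=I-\1\1^T/N$. The simple eigenvalue
$\ell=0$ gives $s=0$ and $s=\eta$. The eigenvalue $\ell=1$ gives the roots of
\[
q(s)=s^2-\Big(\nu+\frac2{\nu+1}\Big)s+\nu .
\]

\medskip\noindent\emph{The case $N\ge4$.} Here $\nu\ge3$ and $N/\nu<2<N$.
Direct substitution gives
\[
q(N/\nu)=\frac1{\nu^2}>0,\qquad q(2)=-\frac{\nu(\nu-3)}{\nu+1}\le0,\qquad
q(N)=2N-3>0 .
\]
Both roots of $q$ are therefore real and lie in $(N/\nu,N)$. So does
$\eta=\nu-1+2/(\nu+1)$. Hence $\esr(\bar Q)<1-1/\nu$, whereas
$R\ge1-1/\nu$ by Theorem~\ref{thm:regular}.

\medskip\noindent\emph{The case $N=3$.} The roots of $q$ are
$(4\pm\mathrm i\sqrt2)/3$, and they give eigenvalues of modulus $1/\sqrt3$. We
show that $R\le5/9$, which is less than $1/\sqrt3$.

Put $g=Ly=y-\bar y\1$, $X=g^T\zeta$ and $Z=\|\zeta\|^2$, and note that
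$H=\|g\|^2$. By \eqref{eq:v}, $x=\bar y\1+\zeta/3$. Hence $u=\zeta/3-g$ and
$t=-2\zeta/3-g$. A transmission by $i$ maps
\[
g\mapsto g+u_i\big(e_i-\tfrac13\1\big),\qquad \zeta\mapsto u-(u_i+t_i)e_i .
\]
Averaging over $i$ and writing $f^+=f+\D f$, we obtain
\begin{align*}
H^+&=H+\tfrac23g^Tu+\tfrac29\|u\|^2
=\tfrac59H+\tfrac2{27}X+\tfrac2{81}Z,\\
X^+&=g^Tu-\tfrac13g^T(u+t)+\tfrac19\|u\|^2-\tfrac29u^Tt-\tfrac19(\1^Tu)^2\\
&=-\tfrac49H+\tfrac8{27}X+\tfrac5{81}Z-\tfrac1{81}(\1^T\zeta)^2,\\
Z^+&=\tfrac23\|u\|^2+\tfrac13\|t\|^2=H+\tfrac29Z .
\end{align*}
The form $V_3=63H+18X+8Z$ is positive definite in $(g,\zeta)$, since
$9^2<63\cdot8$. Its kernel as a form in $\xi$ is thus $\R\1$. The three
identities give
\[
V_3^+=\tfrac59V_3-\tfrac29(\1^T\zeta)^2\le\tfrac59V_3 ,
\]
and so $R\le5/9$. \qed

\end{document}
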